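# Nonparametric Survival Estimation with Contaminated Events and an Uncalibrated Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some recorded events in a right-censored sample are false, the expert Kaplan–Meier estimator recovers the survival function provided that the adjudicating expert is unbiased. We show that this requirement can be removed without a validation sample or a second expert. The expert may accept an event with a probability that is any unknown non-decreasing function of the probability that the event is true. The hazards of true and false events are nonparametric, and each is proportional in one covariate. We give necessary and sufficient conditions for identification. For $\beta$-smooth hazards, $k$ covariates and an expert whose acceptance probability varies by $\varepsilon\ge n^{-1/2}$, we prove that the minimax rate is
$$n^{-\beta/(2\beta+k)}+(n\varepsilon^2)^{-\beta/(2\beta+k-1)},$$
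and we attain it without knowing $\varepsilon$. A heavily biased and barely informative expert can therefore give the same rate as the true event indicators. We also obtain a weak limit that does not depend on the expert, and identification under dependent contamination with an unknown Archimedean copula.

**MSC:** 62N02, 62G08, 62C20.
**Keywords:** Right-censoring, expert information, identification, proportional hazards, minimax rate.

## 1. Introduction

A recorded event need not be a true one. An insurance claim may be closed in error, a loan may be wrongly flagged as defaulted, and a reported clinical endpoint may fail on review [6]. Since a false event ends follow-up just as a true one does, the data reveal only the sum of two hazards. An expert is commonly asked to separate them.

Bladt and Furrer [5] inserted such judgments into the Kaplan–Meier estimator. Bladt and Dinesen [4] added covariates in the manner of Beran [3] and established consistency and weak convergence for unbiased experts. They also showed that systematic errors of judgment leave an asymptotic bias. That bias depends on the unknown quality of the expert, so their formula permits a sensitivity analysis but no correction. The practical question is thus left open: can the true survival function be recovered from the same data when the expert is biased in an unknown way?

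We answer this question for experts who order cases correctly but whose scale is arbitrary. Some restriction on the hazards is unavoidable, and we use the most familiar one in survival analysis, proportionality, with all factors unspecified. Theorem 3.1 characterizes when the true hazard is identified. Theorem 4.3 gives the minimax rate as a function of both the sample size and the strength of the expert. The expert's distortion is never estimated and may be discontinuous. Corollary 4.4 gives the exact order of the cost of errors in the ordering. In the quality model of [4], inference about the true survival function requires the information parameter $p_0$ to tend rapidly to one. Here it may be unknown and may even tend to zero.

Earlier work on misclassified event types takes the error probabilities as given or learns them from validation data; see [19] and, recently, [2, 8]. Methods without validation data [7, 20] use three conditionally independent measurements and rest on Kruskal's theorem [14]. That theorem also gives identification in our model when the distortion is affine, but it does not cover a nonlinear distortion. Unknown monotone links are classical in binary regression [9, 16], including under misclassification [11]. There the index is recovered up to a normalization, whereas we need the underlying probability itself. Our estimator borrows marginal integration of hazards from [15] and integration by parts from average derivative estimation [10]. For dependent competing risks with *observed* causes, identification through covariates is due to [12, 1], and exclusion restrictions with Archimedean copulas are studied in [13].

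Section 2 describes the model and Section 3 treats identification. Sections 4 and 5 give the minimax rate and the weak limit, and Section 6 concludes. Proofs are collected in the appendices.

## 2. The uncalibrated expert

We first recall the sampling scheme of [4], and then specify the hazards and the expert.

### 2.1. Preliminaries

Let $X$ be the time of the true event, $Y$ the time of a false event, $C$ the censoring time and $\boldsymbol Z\in\mathbb R^k$, $k\ge1$, a covariate with density $g$. The data are $n$ iid copies of
$$W=X\wedge Y\wedge C,\qquad \delta=1_{(W=X\wedge Y)},\qquad \boldsymbol Z,\qquad \eta,$$
where $\eta\in\{0,1\}$ indicates that the expert accepts a recorded event as true. The target is $F(t|\boldsymbol z)=P(X\le t\mid\boldsymbol Z=\boldsymbol z)$.

Except in Theorem 3.3, the variables $X,Y,C$ are independent given $\boldsymbol Z$, and $X$ and $Y$ have hazards $\lambda(t,\boldsymbol z)$ and $\mu(t,\boldsymbol z)$. After rescaling, we work on the cube $(t,\boldsymbol z)\in[0,1]^{1+k}$. There both hazards are continuous and positive, and
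$$y(t,\boldsymbol z)=g(\boldsymbol z)P(W\ge t\mid \boldsymbol Z=\boldsymbol z)$$
is positive. Put
$$\alpha=\lambda+\mu,\qquad p=\lambda/\alpha,\qquad r(t,\boldsymbol z)=P(\eta=1\mid\delta=1,W=t,\boldsymbol Z=\boldsymbol z).$$
Recorded events have sub-density $y\alpha$, and $p$ is the probability that a recorded event is true. The law of the data determines $\alpha$, and it determines $r$ up to null sets. On the cube, it depends on the hazards and the expert only through these two functions. The estimator of [4] targets $1-\exp(-\int_0^t r\alpha)$, which equals $F$ when $r=p$.

### 2.2. Survival analysis with unknown distortion

Relabel the coordinates of $(t,\boldsymbol z)$ as $(u,v,x)$. Here $u$ is a covariate, $v$ is either time or a second covariate, and $x\in[0,1]^{k-1}$ collects the remaining coordinates.

**Definition 2.1 (Multiplicative hazards).** The hazards are multiplicative if
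$$\lambda=\lambda_1(u,x)\lambda_2(v,x),\qquad \mu=\mu_1(u,x)\mu_2(v,x)$$
for unknown positive continuous factors. We write $\ell_j=\log(\lambda_j/\mu_j)$, so that $\operatorname{logit}p=\ell_1+\ell_2$.

We call $v=t$ the *proportional hazards case*. Each hazard is then proportional in the single covariate $u$, and neither the baseline nor the covariate effect is parametric. When $v$ is a covariate, the definition allows arbitrary time-varying effects. It then includes the case in which $u$ affects only true events and $v$ only false ones.

**Definition 2.2 (The ranking expert).** The expert is a ranking expert if $r=\psi(x,p)$ for an unknown measurable $[0,1]$-valued function $\psi$ that is non-decreasing in $p$.

**Example 1 (Ranking experts).** The partially informed expert of [4] has $\psi=1-p_0+p_0p$. More generally, an expert who accepts true and false events with unknown probabilities $e_1(x)\ge e_0(x)$ has $\psi=e_0+(e_1-e_0)p$. The definition also covers an overconfident expert, who multiplies the log-odds by an unknown factor, and an expert who accepts exactly when $p$ exceeds an unknown threshold.

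## 3. Identification

For unrestricted hazards a ranking expert is not enough, since the triple
$$\tilde\lambda=\lambda/2,\qquad \tilde\mu=\mu+\lambda/2,\qquad \tilde\psi(x,p)=\psi(x,2p\wedge1)\tag{1}$$
generates the same data. Multiplicative hazards without an expert are not enough either, since for small $\vartheta$ the pair
$$\tilde\lambda=\lambda_1(\lambda_2+\vartheta\mu_2),\qquad \tilde\mu=(\mu_1-\vartheta\lambda_1)\mu_2\tag{2}$$
is multiplicative and has sum $\alpha$. Together, the two assumptions suffice.

**Theorem 3.1 (Identification with an uncalibrated expert).** *Fix $x$. Among multiplicative hazards and ranking experts, the functions $\alpha(\cdot,\cdot,x)$ and $r(\cdot,\cdot,x)$, the latter up to null sets, determine $\lambda(\cdot,\cdot,x)$ if and only if*

1. *neither $\ell_1(\cdot,x)$ nor $\ell_2(\cdot,x)$ is constant, and*
2. *$\psi(x,\cdot)$ is not constant on the interior of the range of $p(\cdot,\cdot,x)$.*

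*If these conditions hold for almost every $x$, then $F$ is identified on the whole cube.*

The reason is geometric. The recorded hazard determines a four-dimensional space of functions containing $p$. One level curve of the expert singles out $p$ in this space up to an affine transformation. That transformation is then fixed by the requirement that both hazards be products.

**Remark 3.2.** Suppose that only $\lambda$ is multiplicative, that $\mu$ is unrestricted, and that distortions are continuous and strictly increasing. For two models with the same $\alpha$ and $r$ at a fixed $x$, the function $\log(\tilde\lambda/\lambda)=\log(\tilde p/p)$ is additive in $(u,v)$ and is a continuous function of $p$. Hence true hazard *ratios* in $(u,v)$ remain identified, unless some non-constant continuous function of $p$ is additive. By (1), the level is not identified.

**Example 2 (Disability insurance).** The simulation in [4] has $\lambda=0.01e^{0.02u}e^{0.02t}$, where $u$ is age, and a contamination hazard that depends only on the number of reportings. For each number of reportings these hazards are multiplicative, and $\ell_1$ and $\ell_2$ are strictly increasing. Every ranking expert satisfying condition 2 therefore identifies the disability hazard, without any use of its exponential form.

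The second unverifiable assumption of expert Kaplan–Meier estimation is that contamination is independent of the true event. Under exclusion restrictions it can be relaxed at the same time. Let $\boldsymbol z=(u,v)$, with any further covariates held fixed, and let $C$ be independent of $(X,Y)$ given $\boldsymbol Z$. Suppose that $y>0$ and
$$P(X>t,\,Y>t'\mid\boldsymbol Z=\boldsymbol z)=\exp\{-\kappa(\Lambda_X(t,u),\Lambda_Y(t',v))\}.\tag{3}$$
Here $\Lambda_X,\Lambda_Y$ are the marginal cumulative hazards. They are continuous, vanish at $t=0$, and are $C^1$ with positive partial derivatives for $t>0$. The unknown function $\kappa$ encodes the copula and is $C^1$ on $(0,\infty)^2$ with positive partial derivatives. As before, $p$ is the probability that a recorded event is true, and $r=\psi(t,p)$.

**Theorem 3.3 (Identification under dependent contamination).** *Consider model (3) with a ranking expert. Suppose that for almost every $t$, the function $p(t,\cdot,\cdot)$ depends on both $u$ and $v$, and $\psi(t,\cdot)$ is not constant on the interior of its range. Then $p$ is identified.*

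*Suppose moreover that the copula is known to be Archimedean, that is,*
$$\kappa(s,s')=\gamma^{-1}(\gamma(s)+\gamma(s'))$$
*for an unknown continuous $\gamma$ with $\gamma(0)=0$ that is $C^2$ with $\gamma'>0$ on $(0,\infty)$. Then $F$ is identified.*

## 4. Functional consistency at the minimax rate

We return to independent contamination. Fix $\beta>1$ and $L\ge1$. Let $\mathcal H(\beta,L)$ be the usual Hölder ball, whose members are bounded by $L$ and have Taylor polynomials of degree less than $\beta$ with remainder of order $\beta$.

**Assumptions 4.1 (The class $\mathcal P(\varepsilon)$).** Let $0<\varepsilon\le1$. The hazards are multiplicative, the expert is a ranking expert, and on the cube:

1. The factors $\lambda_1,\lambda_2,\mu_1,\mu_2$ belong to $\mathcal H(\beta,L)$. These factors, $|\partial_u\ell_1|$ and $|\partial_v\ell_2|$ are at least $1/L$.
2. We have $y\ge1/L$, and $y(t,\cdot)\in\mathcal H(\beta,L)$ for every $t$.
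3. The oscillation $\sup r-\inf r$ is at most $\varepsilon$. For every $x$, the oscillation of $r(\cdot,\cdot,x)$ on $[1/4,3/4]^2$ is at least $\varepsilon/L$.

Thus $\varepsilon$ measures how strongly the expert discriminates between cases. No smoothness is required of $\psi$ in any argument.

To construct the estimator, let $J_1=[0,1/2]$ and $J_2=(1/2,1]$, and define the column vectors
$$A(u,x)=\Big(\int_{J_j}\alpha\,\mathrm dv\Big)_{j=1,2},\qquad A^*(v,x)=\Big(\int_{J_j}\alpha\,\mathrm du\Big)_{j=1,2}.$$
Let $\Sigma(x)$ be the matrix with rows $\int_{J_j}A^{\top}\mathrm du$, and put $B=\Sigma^{-1}A^*$. None of these quantities involves the expert. Lemma B.1 shows that
$$\alpha=B^{\top}A,\qquad \lambda=\tfrac12B^{\top}(I+D)A\tag{4}$$
for a $2\times2$ matrix $D(x)$ with trace $0$ and determinant $-1$. The expert is needed only to find $D$.

For a matrix $M$ put $q_M=B^{\top}MA/\alpha$, so that $q_D=2p-1$. Write
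$$\{f_1,f_2\}=\partial_uf_1\,\partial_vf_2-\partial_vf_1\,\partial_uf_2.$$
Fix a smooth function $\chi(u,v)\in[0,1]$ with compact support in $(0,1)^2$ that equals one on $[1/8,7/8]^2$. Because $r$ is a function of $q_D$ for fixed $x$, the bilinear form
$$\Omega_x(N,M)=\iint r\,\{\chi q_N,q_M\}\,\mathrm du\,\mathrm dv$$
vanishes at $M=D(x)$ for every $N$; see Lemma B.2. These equations are linear in $D$ and contain no derivative of $r$.

We estimate them by kernel smoothing. Let $K$ be smooth and supported in $[0,1]$, with integral one and vanishing moments of orders $1\le j<\beta$. Let $\varpi$ be smooth, equal to one on $[0,1/3]$ and zero on $[2/3,1]$. For $b\le1/3$ put
$$K_b(s,s')=b^{-1}\Big[\varpi(s)K\Big(\frac{s'-s}b\Big)+(1-\varpi(s))K\Big(\frac{s-s'}b\Big)\Big],$$
and take products for vector arguments. This kernel is supported in the unit cube and reproduces polynomials of degree less than $\beta$, also at the boundary.

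Below, $|\cdot|$ is the Euclidean norm and $R$ is a sufficiently large constant depending only on $\beta,k,L$. We write $(u_i,v_i,x_i)$ for $(W_i,\boldsymbol Z_i)$, and functions on the cube are set to zero outside it.

**Definition 4.2 (The self-calibrating estimator).** Put $b=n^{-1/(2\beta+k)}$. Split the sample into three nearly equal parts, with empirical averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

*Step 1: the recorded hazard.* Set
$$\hat y(t,\boldsymbol z)=L^{-1}\vee\mathbb P_1\big[1_{(W_i\ge t)}K_b(\boldsymbol z,\boldsymbol Z_i)\big],\qquad \hat A_j(u,x)=\mathbb P_2\Big[\frac{\delta_i1_{(v_i\in J_j)}K_b((u,x),(u_i,x_i))}{\hat y(W_i,\boldsymbol Z_i)}\Big].$$
Define $\hat A^*$ symmetrically, and compute $\hat\Sigma$ from $\hat A$. Put $\hat B=\hat\Sigma^{-1}\hat A^*$ if the inverse exists and has norm at most $R$, and $\hat B=0$ otherwise. Set
$$\hat\alpha=\omega(\hat B^{\top}\hat A),\qquad \hat q_M=\hat B^{\top}M\hat A/\hat\alpha,$$
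where $\omega\ge L^{-2}/2$ is a fixed smooth Lipschitz function with $\omega(s)=s$ for $s\ge L^{-2}$.

*Step 2: the strength of the expert.* Let $\bar r$ be the fraction accepted among the recorded events of the first part that fall in the cube, with $\bar r=0$ if there are none. Define
$$\mathbb S[f]=\mathbb P_3\Big[\delta_i(\eta_i-\bar r)\frac{f}{\hat y\hat\alpha}(W_i,\boldsymbol Z_i)\Big],\qquad \hat\varepsilon=-\mathbb S[\partial_u\chi].$$
Let $h$ be the smallest of $1,1/2,1/4,\dots$ with $n\hat\varepsilon^2h^{2\beta+k-1}\ge1$, and let $h=1$ if there is none.

*Step 3: calibration at $x_0$.* Let $Q=\{x\in[0,1]^{k-1}:\|x-x_0\|_\infty\le h\}$, with volume $|Q|$. Let $\mathcal T$ be the space of polynomials in $x-x_0$ of degree less than $\beta$ with traceless $2\times2$ matrix coefficients. Let $\mathcal T_0$ consist of those with $|M(x_0)|=1$ and all coefficients bounded by $R$. Choose a measurable minimizer $\hat M\in\mathcal T_0$ of
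$$\hat\Psi(M)=\max_{N\in\mathcal T,\ \sup_Q|N|\le1}\ |Q|^{-1}\big|\mathbb S[1_Q\{\chi\hat q_N,\hat q_M\}]\big|.$$
Put
$$\hat D(x_0)=\pm\hat M(x_0)\big/\sqrt{R^{-2}\vee(-\det\hat M(x_0))},$$
with the sign chosen so that $\hat\varepsilon\,[\hat q_{\hat D}(1,\frac12,x_0)-\hat q_{\hat D}(0,\frac12,x_0)]\ge0$. For $k=1$ there is no $x$, the polynomials are constants, and $|Q|=1$.

*Step 4: the true hazard.* Set
$$\hat\lambda=\tfrac12\hat B^{\top}(I+\hat D)\hat A,\qquad \hat F(t|\boldsymbol z)=1-\exp\Big(-\int_0^t(\hat\lambda(s,\boldsymbol z)\vee0)\,\mathrm ds\Big).$$

Write $\|\cdot\|_2$ for the norm of $L^2(P)$, and put
$$\rho_n(\varepsilon)=n^{-\beta/(2\beta+k)}+(1\vee n\varepsilon^2)^{-\beta/(2\beta+k-1)}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $\beta,k,L$.

**Theorem 4.3 (Minimax rate with an uncalibrated expert).** *Let $n$ be sufficiently large in terms of $\beta,k,L$. For every $\varepsilon\in(0,1]$, every law in $\mathcal P(\varepsilon)$ and every point $(t,\boldsymbol z)$ of the cube,*
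$$\big\|\hat\lambda(t,\boldsymbol z)-\lambda(t,\boldsymbol z)\big\|_2+\Big\|\sup_{0\le s\le1}|\hat F(s|\boldsymbol z)-F(s|\boldsymbol z)|\Big\|_2\lesssim\rho_n(\varepsilon).$$
*Conversely, if $L\ge L_0(\beta,k)$, then*
$$\inf_{\tilde\lambda}\sup_{\mathcal P(\varepsilon)}\|\tilde\lambda-\lambda(t,\boldsymbol z)\|_2\gtrsim\rho_n(\varepsilon),$$
*where the infimum is over all estimators. In the proportional hazards case the same lower bound holds for $F(1|\boldsymbol z)$. The first term of $\rho_n$ remains a lower bound when the true indicators $1_{(W_i=X_i)}$ are also observed.*

The first term is the usual rate for conditional survival estimation with $k$ covariates and uncontaminated data. It is attained over $\mathcal P(\varepsilon)$ if and only if
$$\varepsilon\gtrsim n^{-1/(4\beta+2k)}.$$
The distance between $r$ and $p$, which governs the bias in [4], plays no role. The next result shows what errors in the *ranking* cost.

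**Corollary 4.4 (Bias under imperfect ranking).** *For $0\le\zeta\le\varepsilon$, enlarge $\mathcal P(\varepsilon)$ by allowing the acceptance probability to be within uniform distance $\zeta$ of that of an expert satisfying Assumptions 4.1. Then the upper and lower bounds of Theorem 4.3 hold, for the same estimator, with $\rho_n(\varepsilon)+\zeta/\varepsilon$ in place of $\rho_n(\varepsilon)$.*

**Example 3 (Biased judgments).** For $\psi=1-p_0+p_0p$ we may take $\varepsilon=p_0$, after enlarging $L$ if necessary. With one covariate and $\beta=2$, the rate $n^{-2/5}$ is attained whenever $p_0\gtrsim n^{-1/10}$. For $p_0\to0$, the conditional expert Kaplan–Meier estimator has the same limit as the naïve estimator that accepts every event.

## 5. Functional weak convergence

Consider the proportional hazards case and fix $\boldsymbol z=(u,x)$. By (4), the true cumulative hazard is $w(t)^{\top}A(\boldsymbol z)$, where
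$$w(t)=\tfrac12(I+D(x))^{\top}\int_0^tB(s,x)\,\mathrm ds.$$
It is thus a linear combination of two increments of the naïve cumulative hazard. Let $\hat w$ be the plug-in estimator from Definition 4.2. As in [4], we undersmooth to obtain a centered limit. For a bandwidth $a=a_n$, put
$$\check A_j=\frac1n\sum_{i=1}^n\frac{\delta_i1_{(W_i\in J_j)}K_a(\boldsymbol z,\boldsymbol Z_i)}{\hat y_{(i)}(W_i,\boldsymbol Z_i)},\qquad \check F(t|\boldsymbol z)=1-\exp(-\hat w(t)^{\top}\check A).$$
Here the sample is divided into two halves, and $\hat y_{(i)}$ is computed as in Step 1, with bandwidth $b$, from the half not containing $i$.

**Theorem 5.1 (Functional weak convergence).** *Fix the law of $(X,Y,C,\boldsymbol Z)$. The expert may change with $n$, provided that the resulting law belongs to $\mathcal P(\varepsilon_n)$. If $na^k\to\infty$ and $na^k\rho_n(\varepsilon_n)^2\to0$, then*
$$\sqrt{na^k}\big(\check F(\cdot|\boldsymbol z)-F(\cdot|\boldsymbol z)\big)\overset{\mathrm D}{\to}(1-F(\cdot|\boldsymbol z))\,w(\cdot)^{\top}\xi\quad\text{in }\ell^\infty([0,1]).$$
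*The coordinates of $\xi$ are independent centered normal variables with variances*
$$s_j^2=c_K\int_{J_j}\frac{\alpha(t,\boldsymbol z)}{y(t,\boldsymbol z)}\,\mathrm dt,$$
*where $c_K=a^k\int K_a(\boldsymbol z,\boldsymbol z')^2\,\mathrm d\boldsymbol z'$ does not depend on $a$. Moreover, $\hat w$ is uniformly consistent, and $a^k$ times the average squared summand of $\check A_j$ is consistent for $s_j^2$.*

The limit is centered at the true distribution function and is the same for all experts. Simultaneous confidence bands are obtained by simulating two normal variables.

## 6. Conclusion

Under multiplicative hazards, an expert who ranks recorded events correctly can be calibrated from the contaminated sample itself. We have characterized when this is possible and determined the optimal rate, including its dependence on the strength of the expert and on errors in the ranking.

Three questions remain. When $v$ is a covariate, our rate is optimal for the hazard, but integration over time may allow a faster rate for $F$. Under dependent contamination we have proved identification only. Finally, the estimator was designed for a transparent analysis, and its constants and finite-sample behavior have not been studied.

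## Appendix A: Identification

Both theorems rest on the observation that a non-constant expert cannot respect two orderings whose level curves cross.

**Lemma A.1 (Crossing orderings).** *Let $f_1,f_2$ be continuous non-constant functions on $[0,1]$, and let $\mathcal R$ be the product of their ranges. Let $\pi,\tilde\pi$ be $C^1$ on $\mathcal R$. Suppose that every interior value of $\pi(\mathcal R)$ is taken at an interior point of $\mathcal R$ where the Jacobian of $(\pi,\tilde\pi)$ is non-zero. If $\psi,\tilde\psi$ are non-decreasing and*
$$\psi(\pi(f_1(u),f_2(v)))=\tilde\psi(\tilde\pi(f_1(u),f_2(v)))\quad\text{for almost every }(u,v),$$
*then $\psi$ is constant on the interior of $\pi(\mathcal R)$.*

*Proof.* By continuity of $f_1,f_2$, the equality $\psi\circ\pi=\tilde\psi\circ\tilde\pi$ holds on a dense subset of $\mathcal R$. Let $s$ be an interior value of $\pi$, and let $\tilde s$ be the value of $\tilde\pi$ at a point as in the statement. The map $(\pi,\tilde\pi)$ is a diffeomorphism near that point. The dense subset therefore contains points with images $(s_1,\tilde s_1)$ and $(s_2,\tilde s_2)$ such that $s_1<s<s_2$ and $\tilde s_1>\tilde s>\tilde s_2$. Then
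$$\psi(s_1)=\tilde\psi(\tilde s_1)\ge\tilde\psi(\tilde s_2)=\psi(s_2).$$
Hence $\psi$ is constant near $s$, and the claim follows by connectedness. ∎

**Proof of Theorem 3.1** (Identification). Suppress $x$, and put
$$\sigma=\ell_1+\ell_2,\qquad \tau=(\ell_1-\ell_2)/2.$$
Then $p$ is the logistic function of $\sigma$, and for any matrix $M$,
$$\frac{(\lambda_2,\mu_2)M(\lambda_1,\mu_1)^{\top}}{\alpha}=M_{11}p+M_{22}(1-p)+\sqrt{p(1-p)}\,\big(M_{21}e^{\tau}+M_{12}e^{-\tau}\big).\tag{5}$$

*Sufficiency.* Let a second model, marked by tildes, have the same $\alpha$ and $r$. By condition 1, the functions $\lambda_j,\mu_j$ are linearly independent for $j=1,2$. The sections $\alpha(\cdot,v)$ therefore span the two-dimensional space generated by $\lambda_1,\mu_1$. They also lie in the span of $\tilde\lambda_1,\tilde\mu_1$, so the two spans coincide. The same holds in $v$. Consequently
$$\tilde\lambda=(\lambda_2,\mu_2)M(\lambda_1,\mu_1)^{\top},\qquad \tilde\mu=(\lambda_2,\mu_2)(I-M)(\lambda_1,\mu_1)^{\top},$$
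where $M$ and $I-M$ have rank one. In particular, $\tilde p$ is given by (5).

Suppose that $(M_{12},M_{21})\ne0$. The $\tau$-derivative of (5) then vanishes for at most one value of $\tau$. Every interior level of $\sigma$ meets the interior of the range rectangle of $(\ell_1,\ell_2)$ in a non-degenerate segment. Lemma A.1 thus applies with $f_j=\ell_j$ and contradicts condition 2.

Hence $M$ is diagonal, and the rank conditions leave only $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. In the second case $\psi(s)=\tilde\psi(1-s)$ for a dense set of $s$ in the range of $p$. By monotonicity this again contradicts condition 2. So $\tilde\lambda=\lambda$. If the conditions hold for almost every $x$, Fubini's theorem and continuity give $\tilde\lambda=\lambda$ on the cube.

*Necessity.* If $\ell_1$ or $\ell_2$ is constant, the hazards in (1) are multiplicative, so $\lambda$ is not determined. Suppose instead that condition 1 holds and condition 2 fails, and use (2) with a small $\vartheta>0$. Then
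$$e^{\tilde\ell_1}=\frac{e^{\ell_1}}{1-\vartheta e^{\ell_1}},\qquad e^{\tilde\ell_2}=e^{\ell_2}+\vartheta$$
are strictly increasing functions of $\ell_1$ and $\ell_2$. Thus $\tilde p$ and $p$ attain their minima on the same set, and likewise their maxima. The function $r$ is constant on each of these two sets and on the remainder. It is therefore a non-decreasing function of $\tilde p$ as well, although $\tilde\lambda\ne\lambda$. ∎

**Proof of Theorem 3.3** (Dependent contamination). Subscripts $t,u,v$ denote partial derivatives. The cumulative hazard $\Lambda^\times=\kappa(\Lambda_X,\Lambda_Y)$ of $X\wedge Y$ is identified because censoring is independent. The sub-density of a competing risk is minus the corresponding partial derivative of the joint survival function on the diagonal [17]. With the positive continuous functions
$$a_1(t,u)=\partial_t\Lambda_X/\partial_u\Lambda_X,\qquad a_2(t,v)=\partial_t\Lambda_Y/\partial_v\Lambda_Y,$$
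this gives
$$\Lambda^\times_t=a_1\Lambda^\times_u+a_2\Lambda^\times_v,\qquad p=a_1\Lambda^\times_u/\Lambda^\times_t.$$

Consider a second model with the same law of the data. Fix a time at which the hypotheses hold and the acceptance probabilities agree almost everywhere. Then
$$(\tilde a_1-a_1)(u)\,\Lambda^\times_u=(a_2-\tilde a_2)(v)\,\Lambda^\times_v.$$
Suppose that $\tilde a_1\neq a_1$ at some $u$. Since $\Lambda^\times_u,\Lambda^\times_v>0$, neither difference vanishes anywhere, and both have the same constant sign. Putting $f_j=a_j/|\tilde a_j-a_j|$, we obtain
$$p=\frac{f_1}{f_1+f_2},\qquad \tilde p=\frac{f_1\pm1}{f_1+f_2}.$$
Both $f_j$ are non-constant, because $p$ depends on both covariates. The Jacobian of $(f_1,f_2)\mapsto(p,\tilde p)$ has modulus $(f_1+f_2)^{-3}$. Lemma A.1 now contradicts the hypothesis on $\psi$. Hence $\tilde p=p$ for almost every $t$, and by continuity for every $t>0$.

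In the Archimedean case, $\gamma(\Lambda^\times)$ is additive in $(u,v)$. Differentiating in both variables gives
$$(\gamma''/\gamma')(\Lambda^\times)=-\Lambda^\times_{uv}/(\Lambda^\times_u\Lambda^\times_v).$$
For $t>0$, the values of $\Lambda^\times$ fill an interval $(0,s^*]$. Since $\gamma(0)=0$, the function $\gamma$ is determined on $[0,s^*]$ up to a positive factor. Finally,
$$\gamma(\Lambda_X(t,u))=\int_0^tp\,\gamma'(\Lambda^\times)\,\Lambda^\times_t\,\mathrm dt',\qquad \Lambda_X\le\Lambda^\times.$$
The factor cancels on solving for $\Lambda_X$, so $F=1-e^{-\Lambda_X}$ is identified. ∎

## Appendix B: Functional consistency at the minimax rate

Lemmas B.1–B.3 show that the equations for $D$ are stable, and Lemma B.4 controls the first step of the estimator. Assumptions 4.1 are in force throughout.

For fixed $x$, the map $(u,v)\mapsto(\sigma,\tau)$ is a $C^1$ diffeomorphism onto its image. Its derivative and that of its inverse are uniformly bounded, and its Jacobian is $-\partial_u\ell_1\,\partial_v\ell_2$. We write $\partial_\tau$ for differentiation at fixed $\sigma$.

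**Lemma B.1 (The calibration matrix).** *We have $|\Sigma^{-1}|\lesssim1$, and (4) holds with a matrix $D(x)$ of trace $0$, determinant $-1$ and $\beta$-Hölder norm $\lesssim1$. With $M^\sharp=(MD-DM)/2$:*

1. *$\partial_\tau q_M=q_{M^\sharp}$.*
2. *$\operatorname{dist}(M,\mathbb RD)\lesssim|M^\sharp|$ for traceless $M$.*
3. *$\int q_{M^\sharp}^2\,\mathrm d\tau\gtrsim|M^\sharp|^2$ over any segment of constant $\sigma$ and length $\gtrsim1$.*

*Proof.* Let $G(x)$ have rows $\int_{J_j}(\lambda_2,\mu_2)\,\mathrm dv$, and let $G^*(x)$ have rows $\int_{J_j}(\lambda_1,\mu_1)\,\mathrm du$. Then
$$\det G=\int_{J_1}\int_{J_2}\mu_2(v)\mu_2(v')\big(e^{\ell_2(v)}-e^{\ell_2(v')}\big)\,\mathrm dv'\,\mathrm dv.$$
Since $|\partial_v\ell_2|\ge1/L$, this gives $|\det G|\gtrsim1$, and likewise $|\det G^*|\gtrsim1$. Direct substitution yields
$$A=G(\lambda_1,\mu_1)^{\top},\qquad \Sigma=G^*G^{\top},\qquad B=G^{-\top}(\lambda_2,\mu_2)^{\top}.$$
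The first assertions follow with $D=G\operatorname{diag}(1,-1)G^{-1}$.

Put $M'=G^{-1}MG$. Then $q_M$ is the expression (5) evaluated at $M'$, and
$$G^{-1}M^\sharp G=\begin{pmatrix}0&-M'_{12}\\M'_{21}&0\end{pmatrix}.$$
Claims 1 and 2 follow. Claim 3 holds because $\tau$ is bounded, $p(1-p)\gtrsim1$, and $e^\tau,e^{-\tau}$ are linearly independent on every interval. ∎

**Lemma B.2 (Integration against the expert).** *Let $\bar\psi_x$ be the non-decreasing function with $r=\bar\psi_x(\sigma)$. Let $\varsigma$ be the sign of $\partial_u\ell_1\,\partial_v\ell_2$, which is constant on the cube. For $C^1$ functions $f_1,f_2$, with $f_1$ vanishing outside the support of $\chi$,*
$$\iint r\{f_1,f_2\}\,\mathrm du\,\mathrm dv=\varsigma\iint f_1\,\partial_\tau f_2\,\mathrm d\tau\,\mathrm d\bar\psi_x(\sigma)=-\varsigma\iint f_2\,\partial_\tau f_1\,\mathrm d\tau\,\mathrm d\bar\psi_x(\sigma).\tag{6}$$
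*The left side is unchanged when a constant is subtracted from $r$. The measure $\mathrm d\tau\,\mathrm d\bar\psi_x$ gives mass $\lesssim\varepsilon$ to the support of $\chi$. For constants $c_1,c_2>0$,*
$$|\Omega_x(N,M)|\lesssim\varepsilon|N||M^\sharp|,\qquad \varsigma\,\Omega_x(N,M)\ge c_1\varepsilon|M^\sharp|^2-c_2\varepsilon|N-M^\sharp|^2.\tag{7}$$
*Finally, $\bar\varepsilon=-\int r\,\partial_u\chi$, integrated over the cube, has the sign of $\partial_u\ell_1$ and satisfies $|\bar\varepsilon|\asymp\varepsilon$.*

*Proof.* After changing variables, the left side of (6) is
$$-\varsigma\iint\bar\psi_x(\sigma)\,(\partial_\sigma f_1\,\partial_\tau f_2-\partial_\tau f_1\,\partial_\sigma f_2)\,\mathrm d\tau\,\mathrm d\sigma.$$
The $\tau$-integral of the bracket equals $\frac{\mathrm d}{\mathrm d\sigma}\int f_1\partial_\tau f_2\,\mathrm d\tau$. This follows by integration by parts when $f_2$ is smooth in $(\sigma,\tau)$, and by approximation in $C^1$ otherwise. Integrating by parts in $\sigma$, and then in $\tau$, gives (6) and the invariance under constants. The mass bound follows from the upper bound on the oscillation of $r$.

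The closed range of $\sigma$ over $[1/4,3/4]^2$ has $\mathrm d\bar\psi_x$-measure at least $\varepsilon/L$. Each level in that range contains a segment of length $\gtrsim1$ on which $\chi=1$. By (6) and Lemma B.1,
$$\varsigma\,\Omega_x(N,M)=\iint\chi\,q_Nq_{M^\sharp}\,\mathrm d\tau\,\mathrm d\bar\psi_x.$$
The first bound in (7) is immediate. The second follows from claim 3 of Lemma B.1 and the inequality $2q_Nq_{M^\sharp}\ge q_{M^\sharp}^2-q_{N-M^\sharp}^2$.

For the last assertion, use
$$-\iint r\,\partial_u\chi\,\mathrm du\,\mathrm dv=\iint\chi\,\frac{\partial_u\ell_1}{|\partial_u\ell_1\,\partial_v\ell_2|}\,\mathrm d\tau\,\mathrm d\bar\psi_x.$$
This holds for smooth $\bar\psi_x$ by integration by parts and a change of variables, and in general by approximation. The mass bounds above finish the proof. ∎

Fix $x_0$ and a deterministic $h\le1$. The population counterpart of $\hat\Psi$ is
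$$\Psi(M)=\max_{N\in\mathcal T,\ \sup_Q|N|\le1}\ |Q|^{-1}\Big|\int_Q\Omega_x(N(x),M(x))\,\mathrm dx\Big|.$$

**Lemma B.3 (Stability).** *We have $\min_{\mathcal T_0}\Psi\lesssim\varepsilon h^\beta$. Every $M\in\mathcal T_0$ satisfies*
$$\min_\pm\Big|M(x_0)\pm\frac{D(x_0)}{|D(x_0)|}\Big|\lesssim h^\beta+\Psi(M)/\varepsilon.$$

*Proof.* The Taylor polynomial $M^\circ$ of $D/|D(x_0)|$ at $x_0$ belongs to $\mathcal T_0$ when $R$ is large. Since $D^\sharp=0$, we have $|(M^\circ)^\sharp|\lesssim h^\beta$ on $Q$. The first claim follows from (7).

For $M\in\mathcal T_0$, the traceless function $x\mapsto M^\sharp(x)$ has Hölder norm $\lesssim1$. Its Taylor polynomial $N\in\mathcal T$ therefore satisfies $\sup_Q|N-M^\sharp|\lesssim h^\beta$. Put $\nu=\sup_Q|N|$. All sides of $Q$ have length between $h$ and $2h$, so equivalence of norms on polynomials gives $|Q|^{-1}\int_Q|N|^2\gtrsim\nu^2$. Averaging the second bound in (7) over $Q$ yields
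$$\nu\,\Psi(M)\ge c_3\varepsilon\nu^2-c_4\varepsilon h^{2\beta}$$
with $c_3,c_4>0$. Hence $|M^\sharp(x_0)|\le\nu\lesssim h^\beta+\Psi(M)/\varepsilon$. Now apply claim 2 of Lemma B.1 and use $|M(x_0)|=1$. ∎

We write $O_*(s)$ for a random quantity whose $L^m(P)$ norm is at most a constant times $s$ for every finite $m$. The constant may depend on $m$, but not on the law or on the point of evaluation. By Hölder's inequality, such bounds may be multiplied. By Minkowski's inequality, they may be integrated against deterministic measures.

**Lemma B.4 (The first step).** *The errors of $\hat y,\hat A,\hat B,\hat\alpha$, and of $\hat q_M$ for $|M|\le1$, are $O_*(b^\beta)$. The function $\hat q_M$ is $C^1$ in $(u,v)$, with first derivatives $O_*(1)$.*

*Proof.* Consider an average of order $n$ independent variables, each bounded by a multiple of $b^{-k}$ and non-zero with probability $\lesssim b^k$. By Rosenthal's inequality it deviates from its mean by
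$$O_*((nb^k)^{-1/2})=O_*(b^\beta).$$
Together with the kernel bias $O(b^\beta)$, this proves the claim for $\hat y$.

The same deviation bound applies to $\hat A$, conditionally on the first part of the sample. Its conditional mean is the kernel average of $\int_{J_j}\alpha y/\hat y\,\mathrm dv$, which is $A_j+O_*(b^\beta)$. Differentiating the kernel multiplies the random errors by at most a multiple of $b^{-1}$. The differentiated kernel integrates to zero and $\alpha$ is Lipschitz, so the deterministic part of the derivative is bounded. Thus $\partial_u\hat A=O_*(1+b^{\beta-1})=O_*(1)$.

The argument for $\hat A^*$ is identical, and $\hat\Sigma-\Sigma=O_*(b^\beta)$. For $R\ge2\sup|\Sigma^{-1}|$, the truncated inverse differs from $\Sigma^{-1}$ by $\lesssim|\hat\Sigma-\Sigma|$. The remaining claims follow from the product rule and $\hat\alpha\gtrsim1$. ∎

**Proof of Theorem 4.3** (Upper bound). Write $\rho=\rho_n(\varepsilon)$. Since $|\hat D|\le R$, formula (4) and Lemma B.4 reduce the bound for $\hat\lambda$ to
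$$\|\hat D(x_0)-D(x_0)\|_2\lesssim\rho.\tag{8}$$
The bound for $\hat F$ then follows from $\sup_t|\hat F-F|\le\int_0^1|\hat\lambda-\lambda|\,\mathrm dt$. Inequality (8) is trivial for $n\varepsilon^2<1$, so assume $n\varepsilon^2\ge1$.

*The empirical functional.* The fraction $\bar r$ is within $O_*(n^{-1/2})$ of a weighted average of $r$. Hence $\sup|r-\bar r|=O_*(\varepsilon)$. Let $f=O_*(1)$ be a function determined by the first two parts of the sample, and let $Q$ be deterministic. Given those parts, $\mathbb S[1_Qf]$ has variance $\lesssim n^{-1}\int1_Qf^2$ and mean
$$\int1_Q(r-\bar r)f\,\frac{y\alpha}{\hat y\hat\alpha}.$$
The last ratio is $1+O_*(b^\beta)$. Consequently,
$$|Q|^{-1}\Big\|\mathbb S[1_Qf]-\int1_Q(r-\bar r)f\Big\|_2\lesssim(n|Q|)^{-1/2}+\varepsilon b^\beta.\tag{9}$$

*The bandwidth.* Apply (9) with $Q=[0,1]^{k-1}$ and $f=\partial_u\chi$. This gives $\|\hat\varepsilon-\bar\varepsilon\|_2\lesssim\varepsilon\rho$. By Chebyshev's inequality and Lemma B.2, the event
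$$\mathcal G=\{1/2\le\hat\varepsilon/\bar\varepsilon\le2\}$$
has $P(\mathcal G^c)\lesssim\rho^2$. On $\mathcal G$, the bandwidth $h$ belongs to a deterministic set of boundedly many dyadic numbers, all of order $(n\varepsilon^2)^{-1/(2\beta+k-1)}$. It is therefore enough to bound the error on $\mathcal G$ for each such deterministic $h$ and to add the bounds.

*The criterion.* Fix $N,M\in\mathcal T$ bounded on $Q$, and apply (9) to $f=\{\chi\hat q_N,\hat q_M\}$. By Lemma B.2, the constant $\bar r$ drops out of the integral. Moreover,
$$\{\chi\hat q_N,\hat q_M\}-\{\chi q_N,q_M\}=\{\chi\hat q_N,\hat q_M-q_M\}+\{\chi(\hat q_N-q_N),q_M\}.$$
Integrate against $r$, using the last expression in (6) for the first term and the middle expression for the second. In both cases the estimation error is left undifferentiated. Each term is thus the integral of an $O_*(b^\beta)$ quantity against a deterministic measure of mass $\lesssim\varepsilon$.

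All polynomials occurring in $\hat\Psi$ have bounded coefficients in the finite basis of monomials in $(x-x_0)/h$. By bilinearity, $\Delta=\sup_{\mathcal T_0}|\hat\Psi-\Psi|$ satisfies
$$\|\Delta\|_2\lesssim(nh^{k-1})^{-1/2}+\varepsilon b^\beta\lesssim\varepsilon\rho.$$
Since $\Psi(\hat M)\le\min_{\mathcal T_0}\Psi+2\Delta$, Lemma B.3 places $\hat M(x_0)$ within a multiple of $h^\beta+\Delta/\varepsilon$ of one of $\pm D(x_0)/|D(x_0)|$.

*Scale and sign.* The normalization in Step 3 is Lipschitz on the unit sphere. It maps $\pm D/|D|$ to $\pm D$, since $\det D=-1$ and $|D|\le R$. Therefore
$$E=\min_\pm|\hat D(x_0)\pm D(x_0)|$$
satisfies $\|E\|_2\lesssim\rho$.

The difference $q_D(1,\frac12,x_0)-q_D(0,\frac12,x_0)$ has modulus $\gtrsim1$. Its sign is that of $\partial_u\ell_1$, which on $\mathcal G$ is the sign of $\hat\varepsilon$. A wrong choice of sign on $\mathcal G$ therefore requires that $E$, or the error of $\hat q$ at one of these two points, be $\gtrsim1$. This has probability $\lesssim\rho^2$. As $\hat D$ is bounded, (8) follows. ∎

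**Proof of Theorem 4.3** (Lower bound). We use Le Cam's two-point bound [18, Chapter 2]: if two laws of the sample have bounded Kullback–Leibler divergence, every estimator has root mean squared error at least a constant times the distance between the two targets under one of them.

As a base model, let $\boldsymbol Z$ be uniform, let $C=\infty$, and put
$$\lambda_1=1+u,\qquad\lambda_2=1+v,\qquad\mu_1=\mu_2=1,\qquad\psi(p)=\tfrac12+\varepsilon(p-\tfrac12).$$
Both hazards equal one after time 1. Given $(X,Y,\boldsymbol Z)$, the judgment is Bernoulli with parameter $\psi(p(W,\boldsymbol Z))$. Let $(u_0,v_0,x_0)$ be the point of interest. Let $\phi\geq0$ denote a smooth compactly supported function with $\phi(0)=1$, and let $c_0>0$ be small. For large $L$, the base model and both alternatives below belong to $\mathcal P(\varepsilon)$.

First add $c_0b^\beta\phi(((u,x)-(u_0,x_0))/b)$ to $\lambda_1$. Both $\lambda$ and $r$ change by $O(b^\beta)$ on a set of measure $O(b^k)$. The hazards are bounded above and below, and $r$ is bounded away from zero and one. Even for complete observations $(X,Y,\boldsymbol Z,\eta)$, the divergence of the sample is therefore $\lesssim nb^{2\beta+k}=1$. The target hazard changes by an amount of order $b^\beta$.

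Next put $h=(1\vee n\varepsilon^2)^{-1/(2\beta+k-1)}$ and use (2) with $\vartheta(x)=c_0h^\beta\phi((x-x_0)/h)$, a constant if $k=1$. The law of $(W,\delta,\boldsymbol Z)$ is unchanged. The function $r$ changes by $O(\varepsilon h^\beta)$ on a set of measure $O(h^{k-1})$. The divergence is $\lesssim n\varepsilon^2h^{2\beta+k-1}\le1$, and the target hazard changes by an amount of order $h^\beta$.

When $v=t$, both perturbations persist over the whole time interval. They then change $F(1|\boldsymbol z)$ by amounts of the same orders. Since $b^\beta+h^\beta=\rho_n(\varepsilon)$, the proof is complete. ∎

**Proof of Corollary 4.4** (Imperfect ranking). Let $r^\circ$ be the acceptance probability of the nearby ranking expert, and define $\Omega_x$, $\Psi$ and $\bar\varepsilon$ using $r^\circ$. We still have $\sup|r-\bar r|=O_*(\varepsilon)$ when $n\varepsilon^2\ge1$. Replacing $r$ by $r^\circ$ in (9) adds $O(\zeta)$ to its right side. The rest of the upper bound is unchanged, with $\rho+\zeta/\varepsilon$ in place of $\rho$.

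For the lower bound, apply (2) to the base model with the constant $\vartheta=c_0\zeta/\varepsilon$, and leave $r$ unchanged. Then $|r-\psi(\tilde p)|\le\zeta$ for small $c_0$. The two models generate the same data, and their targets differ by an amount of order $\zeta/\varepsilon$. ∎

## Appendix C: Weak convergence

**Proof of Theorem 5.1** (Weak convergence). Let $\xi_i\in\mathbb R^2$ be the $i$th summand of $\check A$ with $\hat y_{(i)}$ replaced by $y$. These vectors are iid, and their law does not involve the expert. They satisfy
$$\mathbb E\xi_i=A(\boldsymbol z)+O(a^\beta),\qquad a^k\operatorname{Cov}(\xi_i)\to\operatorname{diag}(s_1^2,s_2^2),\qquad|\xi_i|\lesssim a^{-k}.$$
The bandwidth condition gives $na^kb^{2\beta}=(a/b)^k\to0$, and hence $na^{k+2\beta}\to0$. Since $na^k\to\infty$, Lindeberg's theorem yields
$$\sqrt{na^k}\Big(\frac1n\sum_{i=1}^n\xi_i-A(\boldsymbol z)\Big)\overset{\mathrm D}{\to}\xi.$$

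The difference between $\check A$ and this average is $n^{-1}\sum_i\xi_i\,(y/\hat y_{(i)}-1)(W_i,\boldsymbol Z_i)$. Consider the contribution of one half of the sample, conditionally on the other. Its mean is $O_*(b^\beta)$, and its variance has expectation $\lesssim b^{2\beta}/(na^k)$. The difference is therefore $o_P((na^k)^{-1/2})$.

By Lemma B.4 and (8), $\sup_t|\hat w(t)-w(t)|=O_P(\rho_n(\varepsilon_n))$, which is also $o_P((na^k)^{-1/2})$. Hence
$$\sqrt{na^k}\big(\hat w^{\top}\check A-w^{\top}A(\boldsymbol z)\big)\overset{\mathrm D}{\to}w^{\top}\xi\quad\text{in }\ell^\infty([0,1]).$$
Expanding the exponential gives the stated limit.

Finally, $a^kn^{-1}\sum_i\xi_{ij}^2$ has mean tending to $s_j^2$ and variance $O((na^k)^{-1})$. Replacing $y$ by $\hat y_{(i)}$ changes it by $O(b^\beta)$ in $L^1(P)$, which proves consistency of the variance estimator. ∎
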